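\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\Cl}{\mathscr{C}_{\mathsf{LSI}}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\tl}{\underline{t}}

\title{\bf A short convergence proof for the\\ N-particle underdamped Langevin algorithm}
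\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Fu and Wilson on the global convergence of the N-particle underdamped Langevin algorithm. The proof follows a single quantity, the free energy of the iterates. Adding a cubic polynomial in time to the trajectory moves its starting law to a nearby law of smaller free energy and leaves its endpoint fixed. Girsanov's theorem then gives a contraction for the algorithm itself, so no hypocoercive Lyapunov functional and no mixing theorem for the underdamped dynamics is needed. The argument uses four of the seven original assumptions. It also strengthens the conclusion from total variation distance to KL divergence and improves the dependence on the condition number.
\end{abstract}

\section{Introduction}
Entropy regularized optimization over probability measures is a common model for training wide two-layer neural networks and for minimizing kernel discrepancies. For convex objectives with a uniform log-Sobolev inequality (LSI), the mean-field Langevin dynamics solves such problems at an exponential rate \citep{chizat,nitanda}, and \citet{suzuki} obtain guarantees for its implementation with finitely many particles and a positive stepsize. \citet{clrw} prove exponential convergence for the version with momentum, in continuous time.

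\citet{fw} turn the latter dynamics into the \emph{N-particle underdamped Langevin algorithm} (N-ULA). Their main result, Theorem 3.4, states that $\widetilde\Theta(\kappa^2d^{1/2}/\epsilon)$ iterations with $\Theta(\kappa^2d/\epsilon^2)$ particles reach accuracy $\epsilon$ in total variation (TV) distance, where $\kappa$ is the condition number and $d$ the dimension. Their proof has two parts. The first is a mixing theorem in continuous time. It differentiates a twisted Fisher information along the dynamics and relies on \citet{clrw} for the underlying computation, its justification by approximation, and a functional inequality for the particle system. The second part compares the algorithm with the dynamics, using a matrix Gr\"onwall inequality and moment bounds that call for three further assumptions.

\subsubsection*{A summary of our work}
We ask whether the algorithm can be analyzed directly, without first proving that the underdamped dynamics mixes. We show that it can.
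\begin{enumerate}
\item We prove that the free energy gap of N-ULA contracts, up to a small additive error, over each block of about $1/(h\sqrt{\Ls})$ iterations, where $h$ is the stepsize and $\Ls$ the smoothness constant. This gives a bound that is uniform in time (Theorem~\ref{thm:gap}). The proof consists of five short lemmas, which include the functional inequality for the particle system. It quotes only the classical facts listed in Appendix~\ref{app:facts}.
\item We deduce the main theorem of \citet{fw} in full, for the same algorithm, damping, initialization and parameters (Theorem~\ref{thm:main}), and also its mean-field counterpart (Theorem~\ref{thm:mula}). The same bound shows that $\widetilde\Theta(\kappa^{3/2}d^{1/2}/\epsilon)$ iterations and $\Theta(\kappa d/\epsilon^2)$ particles are enough.
\end{enumerate}

\paragraph{Organization} Section~\ref{sec:prelim} fixes the setting and credits the ideas we use. Section~\ref{sec:alg} states the results and explains the argument, and Section~\ref{sec:disc} comments on its scope. Complete proofs are in Appendices~\ref{app:lemmas} and~\ref{app:proofs}.

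\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\cP(\R^m)$ for the probability measures with finite second moment, and $W_p$ for the $p$-Wasserstein distance. A measure and its density share a symbol. We set
\[
\Ent(\rho)=\int\rho\log\rho,\qquad \KL(\rho\|\pi)=\int\rho\log\frac{\rho}{\pi},\qquad \FI(\rho\|\pi)=\int\rho\,\Big\|\nabla\log\frac{\rho}{\pi}\Big\|^2,
\]
with the value $+\infty$ when the density or its weak gradient does not exist, and $\|\rho-\pi\|_{\TV}=\sup_A|\rho(A)-\pi(A)|$. A particle is a point $z=(x,v)\in\R^{2d}$, and $\mu^X$ is the position marginal of $\mu\in\cP(\R^{2d})$. A configuration is $\bz=(z^1,\dots,z^N)=(\bx,\bv)$, with empirical measures $\mu_{\bz}=\frac1N\sum_i\delta_{z^i}$ and $\mu_{\bx}=\frac1N\sum_i\delta_{x^i}$. The symbols $\lesssim$ and $\Theta$ hide universal constants, and $\widetilde\Theta$ also hides logarithms.

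\subsection{Background}
Let $F:\cP(\R^d)\to\R$ have a functional derivative $\frac{\delta F}{\delta\rho}$, that is,
\[
F(\rho')-F(\rho)=\int_0^1\!\!\int\frac{\delta F}{\delta\rho}\big((1-s)\rho+s\rho',x\big)\,(\rho'-\rho)(\dd x)\,\dd s,
\]
and let $D_\rho F=\nabla_x\frac{\delta F}{\delta\rho}$. The goal is to minimize $F+\Ent$. For $\mu\in\cP(\R^{2d})$, define the total energy, its functional derivative, and the associated Gibbs distribution by
\[
\Phi(\mu)=F(\mu^X)+\int\tfrac12\|v\|^2\,\dd\mu,\qquad
\phi_\mu(x,v)=\frac{\delta F}{\delta\rho}(\mu^X,x)+\tfrac12\|v\|^2,\qquad
\hat\mu\propto e^{-\phi_\mu}.
\]
As in \citet{fw}, the target $\mu_*\in\cP(\R^{2d})$ is the minimizer of $\cF=\Phi+\Ent$, whose position marginal minimizes $F+\Ent$. We use only its optimality condition $\mu_*=\hat\mu_*$.

For $N$ particles, put
\[
U(\bx)=NF(\mu_{\bx}),\qquad H(\bz)=N\Phi(\mu_{\bz})=U(\bx)+\tfrac12\|\bv\|^2,\qquad \pi\propto e^{-H}.
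\]
The quantity we follow is the \emph{free energy gap} of a joint law $\nu\in\cP(\R^{2Nd})$,
\[
\cG(\nu)=\int H\,\dd\nu+\Ent(\nu)-N\cF(\mu_*).
\]

\subsection{Definitions and assumptions}
\begin{definition}[LSI]
A probability measure $\mu$ satisfies the LSI with constant $\alpha>0$ if $\KL(\rho\|\mu)\le\frac1{2\alpha}\FI(\rho\|\mu)$ for all $\rho\in\cP$.
\end{definition}
The following are Assumptions 2.1--2.4 of \citet{fw}. We do not need their Assumptions 2.5--2.7 on second moments and initial values.
\begin{assumption}[Convexity]\label{as:cvx}
For all $\rho,\rho'\in\cP(\R^d)$, the map $s\mapsto F((1-s)\rho+s\rho')$ is convex on $[0,1]$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
There is $\Ls\ge1$ such that, for all $\rho,\rho',x,x'$,
\[
\|D_\rho F(\rho,x)-D_\rho F(\rho',x')\|\le\Ls\big(W_1(\rho,\rho')+\|x-x'\|\big).
\]
\end{assumption}
\begin{assumption}[LSI]\label{as:lsi}
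There is $\Cl\in(0,1]$ such that every $\hat\mu$, $\mu\in\cP(\R^{2d})$, satisfies the LSI with constant $\Cl$.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{as:grad}
For all $\rho$ and $x$, $\|D_\rho F(\rho,x)\|\le\Ls(1+\|x\|)$.
\end{assumption}
The condition number is $\kappa=\Ls/\Cl\ge1$. Assumption~\ref{as:grad} serves only to bound the initial gap, which enters the iteration count through a logarithm.

\subsection{Related work}
\paragraph{Other analyses of particle algorithms.} The proof of \citet{fw} combines hypocoercivity \citep{villani,clrw} with the discretization analysis of \citet{zhang}. The closest later result is that of \citet{ms}, who derive entropy bounds, uniform in time, from a defective LSI. They use a modified entropy and study a different, second-order scheme, under assumptions on derivatives of $F$ up to order four and on sixth moments. \citet{kook} separate the particle approximation from the task of sampling $\pi$. This needs a tight LSI for $\pi$, which they, \citet{swang} and \citet{cnz} establish uniformly in $N$ under additional hypotheses. For convex potentials, \citet{lu} and \citet{lilu} obtain sharp entropy decay in continuous time from a Wasserstein corrector, and the second paper allows a control in the velocity. Our potential $U$ need not be convex.

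\paragraph{Sources of our ingredients.} Lemmas~\ref{lem:lower} and~\ref{lem:dlsi} are versions of inequalities of \citet{crw} and \citet{clrw}. The second was recognized as a defective LSI by \citet{swang}, and an error of order $\kappa d$ was obtained at stationarity by \citet{kook}. We follow the conditioning argument of \citet{crw} and shorten it by putting $\mu_*$ in the place of the deleted particle. Lemma~\ref{lem:near} is an entropic form of the hypercontractivity of infimum convolutions \citep{bgl}, and we prove it by the flow argument of \citet{ov}. Steering one trajectory onto another and paying for it through Girsanov's theorem is the method of \citet{atw}. Explicit controls for kinetic equations appear in \citet{gw}, and \citet{acz} include discretization errors in such a shift. Deriving hypercontractivity or entropy decay from Harnack inequalities is also an established idea; see \citet{bgl} and, for kinetic dynamics, \citet{fywang} and \citet{hkmr}. Our contribution is the combination in Lemma~\ref{lem:block}, where we steer onto the algorithm's own trajectory from a short overdamped evolution of its current law.

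\section{N-particle underdamped Langevin algorithm}\label{sec:alg}
Fix a damping coefficient $\gamma>0$ and a stepsize $h>0$, and write $\tl=h\lfloor t/h\rfloor$. The $k$-th iterate of N-ULA \citep[Algorithm 1]{fw} is the value at time $kh$ of the solution to
\begin{equation}\label{eq:nula}\tag{N-ULA}
\dd x_t^i=v_t^i\,\dd t,\qquad
\dd v_t^i=-\gamma v_t^i\,\dd t-D_\rho F(\mu_{\bx_{\tl}},x^i_{\tl})\,\dd t+\sqrt{2\gamma}\,\dd B_t^i,\qquad i=1,\dots,N,
\end{equation}
where the $B^i$ are independent Brownian motions. The force is frozen during each step. Hence the new state of a particle is a fixed linear function of its old state and of the force, plus Gaussian noise. We write $\nu_k$ for the joint law of the $k$-th iterate and $\bar\mu_k^i$ for the law of its $i$-th particle. The \emph{mean-field underdamped Langevin algorithm} (MULA) is the same recursion for one particle, with $\Law(x_{\tl})$ in place of $\mu_{\bx_{\tl}}$. We write $\bar\mu_k$ for the law of its $k$-th iterate.

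\subsection{Convergence analysis}
Our basic estimate has one term for each of the initialization, the particle approximation and the stepsize.

\begin{theorem}[Free energy gap]\label{thm:gap}
Let Assumptions~\ref{as:cvx}--\ref{as:lsi} hold, and let $\gamma=\sqrt{\Ls}$, $N\ge10\kappa$ and $h\le1/(130\sqrt{\kappa\Ls})$. For every $\nu_0\in\cP(\R^{2Nd})$ with $\cG(\nu_0)<\infty$ and every $K\ge0$,
\[
\frac{\KL(\nu_K\|\mu_*^{\otimes N})}{N}\le\frac{\cG(\nu_K)}{N}\lesssim
\frac{\cG(\nu_0)}{N}\exp\Big(-\frac{\sqrt{\Ls}\,Kh}{2000\kappa}\Big)+\frac{\kappa d}{N}+\kappa\Ls h^2d .
\]
\end{theorem}

The main theorem follows by choosing parameters.

\begin{theorem}[N-particle underdamped Langevin algorithm]\label{thm:main}
There is a universal constant $C$ with the following property. Let Assumptions~\ref{as:cvx}--\ref{as:grad} hold, and let $\gamma=\sqrt{\Ls}$, $\nu_0=\mathcal N(0,I_{2Nd})$ and $\epsilon\in(0,1]$. If
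\begin{equation}\label{eq:params}
h\le\frac{\epsilon}{C\sqrt{\kappa\Ls d}},\qquad
Kh\ge\frac{C\kappa}{\sqrt{\Ls}}\log\frac{2\kappa\Ls d}{\epsilon},\qquad
N\ge\frac{C\kappa d}{\epsilon^2},
\end{equation}
then $\frac1N\sum_i\KL(\bar\mu^i_K\|\mu_*)\le\frac1N\cG(\nu_K)\le\epsilon^2$ and
\[
\frac1N\sum_{i=1}^N\|\bar\mu_K^i-\mu_*\|_{\TV}\le\epsilon .
\]
In particular, this holds for the parameters of \citet[Theorem 3.4]{fw},
\begin{equation}\label{eq:fwparams}
h=\Theta\Big(\frac{\Cl\,\epsilon}{\Ls^{3/2}d^{1/2}}\Big),\qquad
K=\widetilde\Theta\Big(\frac{\kappa^2d^{1/2}}{\epsilon}\Big),\qquad
N=\Theta\Big(\frac{\kappa^2d}{\epsilon^2}\Big).
\end{equation}
\end{theorem}

The conditions on $h$ and $K$ do not involve $N$. Letting $N\to\infty$ therefore recovers Theorem 3.3 of \citet{fw}.

\begin{theorem}[Mean-field underdamped Langevin algorithm]\label{thm:mula}
Let Assumptions~\ref{as:cvx}--\ref{as:grad} hold, and let $\gamma=\sqrt{\Ls}$, $\bar\mu_0=\mathcal N(0,I_{2d})$ and $\epsilon\in(0,1]$. If $h$ and $K$ satisfy \eqref{eq:params}, then $\KL(\bar\mu_K\|\mu_*)\le\epsilon^2$ and $\|\bar\mu_K-\mu_*\|_{\TV}\le\epsilon$.
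\end{theorem}

\subsection{Proof sketches}
Rescale so that $\Ls=\gamma=1$. Let $\nu$ be the current law of the algorithm and $\nu^+$ its law after $\lceil1/h\rceil$ more steps. Take any other law $\nu'$ and couple it optimally with $\nu$. A cubic in time has four coefficients, so its value and slope can be prescribed at both ends of $[0,1]$. Add such a cubic to the positions and its derivative to the velocities, so that the new trajectory starts from $\nu'$ and joins the old one at time $1$. The new trajectory solves the exact underdamped equation up to an error in the force, which comes partly from the cubic and partly from the frozen gradient. The exact equation preserves $\pi$, and $\cG$ equals $\KL(\cdot\|\pi)$ up to a constant. Girsanov's theorem therefore gives (Lemmas~\ref{lem:girsanov} and~\ref{lem:block})
\[
\cG(\nu^+)\le\cG(\nu')+61\,W_2^2(\nu,\nu')+16h^2\cG(\nu)+8h^2Nd .
\]
Thus, up to terms of order $h^2$, a block of iterations brings $\cG$ below its Wasserstein Moreau envelope at $\nu$.

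It remains to choose $\nu'$, a question that no longer involves the algorithm. Convexity and the LSI give $\cG\le2\kappa(\FI(\cdot\|\pi)+9d)$ (Lemma~\ref{lem:dlsi}). Following the gradient flow of $\cG$ from $\nu$ for a short time then yields $\nu'$ with (Lemma~\ref{lem:near})
\[
\cG(\nu')+61\,W_2^2(\nu,\nu')\le\Big(1-\frac1{500\kappa}\Big)\cG(\nu)+d .
\]
For $h^2$ small compared with $1/\kappa$, the two displays form a contraction, which we iterate.

\subsection{Discussion of mixing time results}
Table~\ref{tab} records what the largest stepsize and the smallest $N$ in \eqref{eq:params} give. \citet{fw} ask for guarantees in the energy gap or in KL divergence, and for a better dependence on $\Cl$. Theorem~\ref{thm:main} provides both. The stepsize improves because our error term involves only velocities, which are standard Gaussian under the target whatever the value of $\Cl$. \citet{kook} reach the same orders as our row with a different algorithm, a proximal sampler, and with a condition number that includes the LSI constant of $\pi$.

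\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Analysis of N-ULA}&\textbf{Guarantee}&\textbf{Particles}&\textbf{Iterations}\\
\midrule
\citet{fw}&TV&$\Theta(\kappa^2d/\epsilon^2)$&$\widetilde\Theta(\kappa^2d^{1/2}/\epsilon)$\\
Theorem~\ref{thm:main}&energy gap, KL, TV&$\Theta(\kappa d/\epsilon^2)$&$\widetilde\Theta(\kappa^{3/2}d^{1/2}/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Sufficient parameters for a per-particle error of $\epsilon$ in TV, or $\epsilon^2$ in KL and energy gap.}\label{tab}
\end{table}

Our route also avoids a delicate step. \citet[Appendix E.2]{fw} apply Girsanov's formula to the path law of each particle separately, although the drift of one particle depends on all the others. We apply it only to the whole system. We pass to marginals at the end, when the reference measure is the product $\mu_*^{\otimes N}$.

\section{Discussion}\label{sec:disc}
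The proof treats the degeneracy of the noise and the discretization error in one change of measure. The mean-field structure enters through two static inequalities, Lemmas~\ref{lem:lower} and~\ref{lem:dlsi}. We have not optimized the numerical constants, and we do not reprove the continuous-time Theorems 3.1 and 3.2 of \citet{fw}, which are no longer needed. Our rate per unit time has the same order $\Cl/\sqrt{\Ls}$ as theirs. It would be interesting to know whether a longer shift can recover the faster rate of \citet{lu} for convex potentials.

\appendix
\section{Supplementary background}
\subsection{Classical facts}\label{app:facts}
We use the chain rule, data processing and weak lower semicontinuity for $\KL$, Pinsker's inequality, and the following facts.
\begin{itemize}
\item[(F1)] Let $\nu\in\cP(\R^{2Nd})$ have a density and marginals $\nu^i$, and let $\lambda_i$ be the conditional law of $z^i$ given the other particles. By the chain rule and convexity of entropy,
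\[
\sum_i\KL(\nu^i\|\mu)\le\KL(\nu\|\mu^{\otimes N})\quad\text{for every }\mu,\qquad \Ent(\nu)\le\sum_i\E\,\Ent(\lambda_i).
\]
\item[(F2)] If $\mu$ satisfies the LSI with constant $1/\kappa$, then so does $\mu^{\otimes N}$. Moreover, $\mathrm{Var}_\mu(g)\le\kappa\int\|\nabla g\|^2\dd\mu$ for Lipschitz $g$, and $W_2^2(\rho,\mu)\le2\kappa\,\KL(\rho\|\mu)$ for all $\rho$ \citep{ov,bgl}. The standard Gaussian satisfies the LSI with constant $1$.
\item[(F3)] Let $\pi\propto e^{-H}$ with $\nabla H$ Lipschitz, and let $\sigma_0\in\cP$ have $\KL(\sigma_0\|\pi)<\infty$. The overdamped Fokker--Planck flow $\partial_t\sigma_t=\Delta\sigma_t+\nabla\cdot(\sigma_t\nabla H)$ stays in $\cP$ and satisfies
\[
\KL(\sigma_0\|\pi)-\KL(\sigma_s\|\pi)=\int_0^s\FI(\sigma_t\|\pi)\,\dd t,\qquad
W_2(\sigma_0,\sigma_s)\le\int_0^s\sqrt{\FI(\sigma_t\|\pi)}\,\dd t
\]
\citep[Section 11.2]{ags}.
\item[(F4)] Let $\bB$ be a Brownian motion on a filtered space, let $u$ be progressively measurable, and let $\mathbb W$ be Wiener measure on $[0,t]$. Girsanov's theorem gives
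\[
\KL\Big(\Law\Big(\bB+\int_0^{\cdot}u_s\,\dd s\Big)\,\Big\|\,\mathbb W\Big)\le\frac12\,\E\int_0^t\|u_s\|^2\,\dd s
\]
whenever the right side is finite \citep[Proposition 1]{lehec}. No Novikov condition is required.
\item[(F5)] If $\nabla U$ is Lipschitz and $e^{-U}$ is integrable, then $\pi\propto e^{-U(\bx)-\|\bv\|^2/2}$ is invariant for
\begin{equation}\label{eq:uld}
\dd\bx_t=\bv_t\,\dd t,\qquad \dd\bv_t=-\big(\bv_t+\nabla U(\bx_t)\big)\dd t+\sqrt2\,\dd\bB_t .
\end{equation}
This follows from an integration by parts and \citet[Theorem 4.9.17]{ek}.
\end{itemize}

\subsection{Normalization}\label{app:scale}
Let $\gamma=\sqrt{\Ls}$. Multiply positions and time by $\sqrt{\Ls}$, keep the velocities, and express $F$ in the new position variable. The new intrinsic derivative is $\Ls^{-1/2}$ times the old one at corresponding arguments, so Assumption~\ref{as:smooth} holds with constant $1$. The change of variables is $\sqrt{\Ls}$-Lipschitz on $\R^{2d}$, so Assumption~\ref{as:lsi} holds with constant $\Cl/\Ls$. The algorithm becomes \eqref{eq:nula} with damping $1$ and stepsize $\sqrt{\Ls}\,h$. Convexity, $\KL$ and $\cG$ are unchanged, the last because the Jacobian terms in $\Ent(\nu)$ and $N\Ent(\mu_*)$ cancel. To prove Theorem~\ref{thm:gap} we may therefore assume
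\begin{equation}\label{eq:norm}
\Ls=\gamma=1,\qquad \Cl=1/\kappa .
\end{equation}
Assumptions~\ref{as:cvx} and~\ref{as:smooth} then give, for all $\mu,\mu'\in\cP(\R^{2d})$,
\begin{align}
&\Phi(\mu')\ge\Phi(\mu)+\int\phi_\mu\,\dd(\mu'-\mu),\label{eq:tangent}\\
&\phi_{\mu'}-\phi_\mu\ \text{ is Lipschitz with constant }W_1(\mu,\mu').\label{eq:lip}
\end{align}
By the definition of the functional derivative, $\nabla_{x^i}U(\bx)=D_\rho F(\mu_{\bx},x^i)$, and so $\nabla_{z^i}H(\bz)=\nabla\phi_{\mu_{\bz}}(z^i)$. Since $W_1(\mu_{\bx},\mu_{\bx'})\le N^{-1/2}\|\bx-\bx'\|$, the gradient $\nabla U$ is $2$-Lipschitz. The functions $H$ and $\phi_\mu$ grow at most quadratically, so they are integrable against laws in $\cP$.

\section{Helpful lemmas}\label{app:lemmas}
Throughout this appendix, Assumptions~\ref{as:cvx}--\ref{as:lsi} and \eqref{eq:norm} are in force, $N\ge10\kappa$, and all laws belong to $\cP$.

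\begin{lemma}[Entropy bound]\label{lem:lower}
The measure $\pi$ is well defined, $\cG$ and $\KL(\cdot\|\pi)$ differ by a constant, and $\cG(\nu)\ge\KL(\nu\|\mu_*^{\otimes N})\ge0$ for all $\nu$.
\end{lemma}
\begin{proof}
Since $\mu_*=\hat\mu_*$, the function $\phi_{\mu_*}+\log\mu_*$ is constant. Hence \eqref{eq:tangent}, with $\mu=\mu_*$ and $\mu'=\mu_{\bz}$, gives
\[
H(\bz)\ge N\Phi(\mu_*)-N\int\log\mu_*\,\dd(\mu_{\bz}-\mu_*)=N\cF(\mu_*)-\log\mu_*^{\otimes N}(\bz).
\]
Thus $e^{-H}$ is integrable, which gives the first two claims. For the third, integrate against $\nu$ and add $\Ent(\nu)$.
\end{proof}

\begin{lemma}[Defective LSI]\label{lem:dlsi}
If $\cG(\nu)<\infty$, then $\cG(\nu)\le2\kappa\big(\FI(\nu\|\pi)+9d\big)$.
\end{lemma}
\begin{proof}
We may assume $\FI(\nu\|\pi)<\infty$. Let $\bz\sim\nu$, let $\lambda_i$ be as in (F1), and set
\[
m_i=\mu_{\bz}+\frac{\mu_*-\delta_{z^i}}{N},\qquad r(z)=W_1(\delta_z,\mu_*),\qquad R=\frac1N\sum_i\E\,r(z^i)^2 .
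\]
The probability measure $m_i$ does not depend on $z^i$. By \eqref{eq:lip},
\begin{equation}\label{eq:cavity}
\phi_{m_i}-\phi_{\mu_{\bz}}\ \text{ is Lipschitz with constant }r(z^i)/N .
\end{equation}
Using \eqref{eq:tangent} with $\mu=\mu_{\bz}$ and $\mu'=\mu_*$, and then \eqref{eq:cavity}, we get
\[
H(\bz)-N\Phi(\mu_*)\le\sum_i\int\phi_{\mu_{\bz}}\,\dd(\delta_{z^i}-\mu_*)
\le\sum_i\int\phi_{m_i}\,\dd(\delta_{z^i}-\mu_*)+\frac1N\sum_ir(z^i)^2 .
\]
Take expectations. As $m_i$ is a function of the other particles, we may replace $\delta_{z^i}$ by $\lambda_i$ in the last integral. Adding the entropy inequality of (F1) gives
\begin{align*}
\cG(\nu)&\le\sum_i\E\Big[\Ent(\lambda_i)-\Ent(\mu_*)+\int\phi_{m_i}\,\dd(\lambda_i-\mu_*)\Big]+R\\
&=\sum_i\E\big[\KL(\lambda_i\|\hat m_i)-\KL(\mu_*\|\hat m_i)\big]+R .
\end{align*}
Drop the negative terms and apply the LSI for $\hat m_i$. Since $\nabla\log\lambda_i=\nabla_{z^i}\log\nu$ and $\nabla\phi_{\mu_{\bz}}(z^i)=-\nabla_{z^i}\log\pi$, a second use of \eqref{eq:cavity} yields
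\begin{equation}\label{eq:predlsi}
\cG(\nu)\le\frac\kappa2\sum_i\E\big\|\nabla_{z^i}\log\nu(\bz)+\nabla\phi_{m_i}(z^i)\big\|^2+R
\le\kappa\,\FI(\nu\|\pi)+\Big(1+\frac\kappa N\Big)R .
\end{equation}
It remains to bound $R$. The function $r$ is $1$-Lipschitz. The variance bound in (F2), applied to the $2d$ coordinates, gives $\int r^2\dd\mu_*\le\iint\|z-z'\|^2\mu_*(\dd z)\mu_*(\dd z')\le4\kappa d$. Couple $\nu$ optimally with $\mu_*^{\otimes N}$ and use (F2) and Lemma~\ref{lem:lower}:
\[
R\le\frac2N\,W_2^2(\nu,\mu_*^{\otimes N})+8\kappa d\le\frac{4\kappa}N\,\cG(\nu)+8\kappa d .
\]
Since $N\ge10\kappa$, the last term of \eqref{eq:predlsi} is at most $\frac12\cG(\nu)+9\kappa d$. Rearranging proves the claim.
\end{proof}

\begin{lemma}[A nearby law with smaller gap]\label{lem:near}
If $\cG(\nu)<\infty$, there is a law $\nu'$ with
\[
\cG(\nu')+61\,W_2^2(\nu,\nu')\le\Big(1-\frac1{500\kappa}\Big)\cG(\nu)+d .
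\]
\end{lemma}
\begin{proof}
Run the flow of (F3) on $\R^{2Nd}$ from $\sigma_0=\nu$. Put $g(t)=\cG(\sigma_t)$, $s=1/122$ and $\nu'=\sigma_s$. By (F3) and Lemmas~\ref{lem:lower} and~\ref{lem:dlsi}, $g$ is absolutely continuous and $g'=-\FI(\sigma_t\|\pi)\le-g/(2\kappa)+9d$ almost everywhere. Hence
\[
g(s)\le e^{-1/(244\kappa)}g(0)+9ds\le\Big(1-\frac1{250\kappa}\Big)g(0)+d .
\]
By (F3) and the Cauchy--Schwarz inequality, $W_2^2(\nu,\nu')\le s\,(g(0)-g(s))$. Therefore
\[
\cG(\nu')+61\,W_2^2(\nu,\nu')\le\tfrac12\big(g(0)+g(s)\big),
\]
and the claim follows.
\end{proof}

\begin{lemma}[Cost of an error in the force]\label{lem:girsanov}
Let $\bz_t=(\bx_t,\bv_t)$ be an adapted process with
\[
\dd\bx_t=\bv_t\,\dd t,\qquad \dd\bv_t=\big(-\bv_t-\nabla U(\bx_t)+e_t\big)\dd t+\sqrt2\,\dd\bB_t ,
\]
where $e$ is progressively measurable and square integrable. Then
\[
\cG(\Law(\bz_t))\le\cG(\Law(\bz_0))+\frac14\,\E\int_0^t\|e_s\|^2\,\dd s .
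\]
\end{lemma}
\begin{proof}
Equation \eqref{eq:uld} has additive noise and a Lipschitz drift, so it can be solved path by path. Its solution at time $t$ is a continuous function $\Psi$ of the initial point and the driving path. By (F5), $\Psi$ maps $\pi\otimes\mathbb W$ to $\pi$. Our process satisfies $\bz_t=\Psi(\bz_0,\widetilde\bB)$ with $\widetilde\bB=\bB+2^{-1/2}\int_0^\cdot e_s\,\dd s$. Conditionally on $\bz_0$, the process $\bB$ is still a Brownian motion for the same filtration. Data processing, the chain rule and (F4) thus give
\[
\KL(\Law(\bz_t)\|\pi)\le\KL\big(\Law(\bz_0,\widetilde\bB)\,\|\,\pi\otimes\mathbb W\big)
\le\KL(\Law(\bz_0)\|\pi)+\frac14\,\E\int_0^t\|e_s\|^2\,\dd s .
\]
By Lemma~\ref{lem:lower} we may replace $\KL(\cdot\|\pi)$ by $\cG$ on both sides.
\end{proof}

\begin{lemma}[Contraction over one block]\label{lem:block}
Let $h\le1/(130\sqrt\kappa)$ and $n=\lceil1/h\rceil$. If $\cG(\nu_k)<\infty$, then
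\begin{align}
\cG(\nu_{k+j})&\le2\,\cG(\nu_k)+4h^2Nd\qquad(0\le j\le n),\label{eq:within}\\
\cG(\nu_{k+n})&\le\Big(1-\frac1{1000\kappa}\Big)\cG(\nu_k)+d+8h^2Nd .\label{eq:block}
\end{align}
\end{lemma}
\begin{proof}
The iterates form a homogeneous Markov chain, so we may take $k=0$. Let $\bz_t=(\bx_t,\bv_t)$ solve \eqref{eq:nula}, put $\tau=nh\in[1,2]$, and define
\[
D=\E\int_0^\tau\|\bx_t-\bx_{\tl}\|^2\,\dd t,\qquad M=\sup_{t\le\tau}\E\|\bv_t\|^2 .
\]
Both are finite, because $\nu_0\in\cP$ and $\nabla U$ grows at most linearly.

\emph{Step 1: the discretization error.} From $\bx_t-\bx_{\tl}=\int_{\tl}^t\bv_s\,\dd s$ we get $D\le\tau h^2M/3\le h^2M$. Lemma~\ref{lem:girsanov} applies to $\bz$ with $e_t=\nabla U(\bx_t)-\nabla U(\bx_{\tl})$. Since $\nabla U$ is $2$-Lipschitz, it gives
\begin{equation}\label{eq:unshifted}
\cG(\Law(\bz_t))\le\cG(\nu_0)+D\qquad(t\le\tau).
\end{equation}
The velocity marginal of $\mu_*^{\otimes N}$ is $\mathcal N(0,I_{Nd})$. By (F2), data processing and Lemma~\ref{lem:lower},
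\[
\E\|\bv_t\|^2\le2\,W_2^2\big(\Law(\bv_t),\mathcal N(0,I_{Nd})\big)+2Nd\le4\,\cG(\Law(\bz_t))+2Nd .
\]
Thus $D\le h^2(4\cG(\nu_0)+4D+2Nd)$. As $8h^2\le1$, we obtain
\begin{equation}\label{eq:D}
D\le8h^2\cG(\nu_0)+4h^2Nd .
\end{equation}
Together with \eqref{eq:unshifted}, this proves \eqref{eq:within}.

\emph{Step 2: the shift.} Let $\nu'$ be given by Lemma~\ref{lem:near} for $\nu=\nu_0$. Let $(\bz_0,\bz_0')$ be an optimal coupling of $\nu_0$ and $\nu'$, independent of $\bB$ and included in the filtration at time $0$. Write $(a,b)=\bz_0'-\bz_0$ for the differences in position and velocity, and define
\[
\xi_t=p(t)\,a+q(t)\,b,\qquad p(t)=(1-t)^2(1+2t),\qquad q(t)=t(1-t)^2\qquad(0\le t\le1),
\]
with $\xi_t=0$ for $t\ge1$. Then $\xi$ is $C^1$ with Lipschitz derivative, $(\xi_0,\dot\xi_0)=(a,b)$, and $(\xi_\tau,\dot\xi_\tau)=(0,0)$. The shifted process
\[
\bz_t'=(\bx_t+\xi_t,\ \bv_t+\dot\xi_t)
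\]
therefore starts at $\bz_0'\sim\nu'$ and ends at $\bz'_\tau=\bz_\tau\sim\nu_n$. It satisfies the equation of Lemma~\ref{lem:girsanov} with
\[
e_t=\ddot\xi_t+\dot\xi_t+\nabla U(\bx_t+\xi_t)-\nabla U(\bx_{\tl}).
\]
On $[0,1]$ we have $|p''|+|p'|+2|p|\le6+\frac32+2=9.5$ and $|q''|+|q'|+2|q|\le4+1+\frac12=5.5$. Since $9.5^2+5.5^2\le11^2$,
\[
\|e_t\|\le11\,\|\bz_0'-\bz_0\|\,\mathbf 1_{\{t\le1\}}+2\,\|\bx_t-\bx_{\tl}\| .
\]
Lemma~\ref{lem:girsanov}, followed by Lemma~\ref{lem:near} and \eqref{eq:D}, now gives
\[
\cG(\nu_n)\le\cG(\nu')+61\,W_2^2(\nu_0,\nu')+2D
\le\Big(1-\frac1{500\kappa}+16h^2\Big)\cG(\nu_0)+d+8h^2Nd .
\]
This proves \eqref{eq:block}, because $16h^2\le1/(1000\kappa)$ and $\cG(\nu_0)\ge0$.
\end{proof}

\section{Discretization analysis}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:gap}}
Assume \eqref{eq:norm}. The first inequality is Lemma~\ref{lem:lower}. Write $K=mn+j$ with $n=\lceil1/h\rceil$ and $0\le j<n$. Since $nh\le2$, we have $m\ge Kh/2-1$. Iterating \eqref{eq:block} gives
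\[
\cG(\nu_{mn})\le e^{-m/(1000\kappa)}\cG(\nu_0)+1000\kappa\,(d+8h^2Nd),
\]
and one application of \eqref{eq:within} then gives
\[
\cG(\nu_K)\lesssim e^{-Kh/(2000\kappa)}\cG(\nu_0)+\kappa d+\kappa h^2Nd .
\]
Divide by $N$, and replace $h$ by $\sqrt{\Ls}\,h$ to undo the normalization.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
For $C\ge130$, the conditions \eqref{eq:params} imply $N\ge10\kappa$ and $h\le1/(130\sqrt{\kappa\Ls})$. The initial gap is finite because $H$ grows at most quadratically, and we bound it with Lemma~\ref{lem:dlsi}. Here $\Ls$ is the original smoothness constant. In the coordinates of Appendix~\ref{app:scale}, the particles start independently with $x^i\sim\mathcal N(0,\Ls I_d)$ and $v^i\sim\mathcal N(0,I_d)$, and Assumption~\ref{as:grad} gives $\|\nabla_{x^i}U\|\le\sqrt{\Ls}+\|x^i\|$. Hence
\[
\nabla_{v^i}\log\frac{\nu_0}{\pi}=0,\qquad
\Big\|\nabla_{x^i}\log\frac{\nu_0}{\pi}\Big\|=\Big\|\nabla_{x^i}U-\frac{x^i}{\Ls}\Big\|\le\sqrt{\Ls}+2\|x^i\| .
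\]
So $\FI(\nu_0\|\pi)\le10N\Ls d$ in these coordinates, and Lemma~\ref{lem:dlsi} gives $\cG(\nu_0)\le22N\kappa\Ls d$. For $C\ge4000$, Theorem~\ref{thm:gap} and \eqref{eq:params} now yield
\[
\frac{\cG(\nu_K)}N\lesssim\kappa\Ls d\,\Big(\frac{\epsilon}{2\kappa\Ls d}\Big)^{C/2000}+\frac{\epsilon^2}{C}+\frac{\epsilon^2}{C^2}
\le\Big(2^{-C/2000}+\frac2C\Big)\epsilon^2 .
\]
Thus $\cG(\nu_K)\le N\epsilon^2$ once $C$ is a large enough universal constant. By Jensen's and Pinsker's inequalities, (F1) and Lemma~\ref{lem:lower},
\[
\Big(\frac1N\sum_i\|\bar\mu_K^i-\mu_*\|_{\TV}\Big)^2\le\frac1N\sum_i\KL(\bar\mu_K^i\|\mu_*)
\le\frac{\KL(\nu_K\|\mu_*^{\otimes N})}{N}\le\frac{\cG(\nu_K)}{N}\le\epsilon^2 .
\]
Finally, since $\kappa\ge1$, the conditions \eqref{eq:params} hold for
\[
h=\frac{\epsilon}{C\kappa\sqrt{\Ls d}}=\frac{\Cl\,\epsilon}{C\Ls^{3/2}d^{1/2}},\qquad
K=\Big\lceil\frac{C^2\kappa^2d^{1/2}}{\epsilon}\log\frac{2\kappa\Ls d}{\epsilon}\Big\rceil,\qquad
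N=\Big\lceil\frac{C\kappa^2d}{\epsilon^2}\Big\rceil,
\]
which is the choice \eqref{eq:fwparams}.\qed

\subsection{Proof of Theorem~\ref{thm:mula}}
Fix $h$ and $K$. Run N-ULA from $\mathcal N(0,I_{2Nd})$, and let $\bar z^1,\dots,\bar z^N$ be independent copies of MULA with the same initial points and Brownian motions as $z^1,\dots,z^N$. By symmetry, $u_k=\E\|z^i_{kh}-\bar z^i_{kh}\|$ does not depend on $i$, and $u_0=0$. The noise cancels in the difference of the two updates, so Assumption~\ref{as:smooth} gives
\[
u_{k+1}\le A\,\big(u_k+\E\,W_1(\mu_{\bar\bx_{kh}},\bar\mu_k^X)\big)
\]
with $A$ independent of $N$. Here $\mu_{\bar\bx_{kh}}$ is the empirical measure of $N$ independent samples from $\bar\mu_k^X\in\cP(\R^d)$, so the last expectation tends to $0$ as $N\to\infty$ by the law of large numbers. By induction $u_K\to0$, and hence $\bar\mu_K^1\to\bar\mu_K$ weakly. Theorem~\ref{thm:main} and symmetry give $\KL(\bar\mu_K^1\|\mu_*)\le\epsilon^2$ for all large $N$. Lower semicontinuity gives $\KL(\bar\mu_K\|\mu_*)\le\epsilon^2$, and Pinsker's inequality gives the TV bound.\qed

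\end{document}
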